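# Minimax Rates for Learning Dynamic Treatment Regimens with Exact Control of Cumulative Adverse Risks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A dynamic treatment regimen (DTR) should deliver a high reward without accumulating too much harm. Under a geometric condition with exponent $\alpha$, Liu, Wang, Fu, and Zeng (2023) bounded the reward loss and the violation of one cumulative risk constraint by quantities of order at best $n^{-\alpha/(2\alpha+1)}$. We show that the minimax rate under this condition is $n^{-\alpha/(\alpha+1)}$ for $\alpha<1$, $\sqrt{\log n/n}$ for $\alpha=1$, and $n^{-1/2}$ for $\alpha>1$. A polynomial-time algorithm attains this rate without knowing $\alpha$ and, with high probability, does not violate the constraint at all. The earlier continuity and discrimination assumptions are not needed. The algorithm also controls $m$ risks at once, at an additive cost of order $\sqrt{\log (m+1)/n}$. Our upper and lower bounds match jointly in the sample size, the number of risks, the positivity constant, and the slack in the constraints.

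**KEYWORDS:** Benefit-risk tradeoff; Dyadic decision trees; Geometric margin; Minimax lower bound; Multiple constraints

## 1. Introduction

A dynamic treatment regimen (DTR) selects a treatment at each of several stages from the history observed so far. Regimens are commonly learned by regression (Qian and Murphy 2011) or by weighted classification (Zhao et al. 2015), with efficacy as the only target. Yet effective treatments can cause harm that builds up over time, such as weight gain under intensive insulin therapy.

Liu et al. (2023), henceforth LWFZ, therefore proposed to maximize the expected reward subject to a ceiling on the expected cumulative risk. Their Theorems 1 and 2 bound the reward loss and the excess risk of two Gaussian kernel estimators. The main assumption is that few patients lie near the decision boundaries of the Lagrangian problems. The bounds approach $n^{-1/2}$ only as the geometric exponent tends to infinity, and they allow the ceiling to be exceeded. Computation with several constraints was left open.

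Other work on constrained DTRs treats stagewise risks (Liu et al. 2024) or competes with a restricted class of rules (Sakaguchi 2025; Lei and Qu 2026). Without constraints, geometric conditions were studied by Steinwart and Scovel (2007), Zhao et al. (2015), and Wang (2026). The exponent $\alpha/(\alpha+1)$ appears in classification with deterministic labels or a hard noise gap (Urner and Ben-David 2013; Steinwart and Christmann 2008, chap. 8). Refined rates are known under extra regularity of the boundary (Blaschzyk and Steinwart 2018; García and Petersen 2025). To our knowledge, neither a faster rate nor a lower bound has been published for the problem of LWFZ.

This article makes three contributions. First, we improve the rate of LWFZ for every finite exponent, under fewer assumptions and with no constraint violation. Second, we give a polynomial-time algorithm for any number of risks, whose guarantee holds for all thresholds simultaneously. Third, we prove a matching lower bound. It holds even when the reward distribution is known, so the risk constraints alone force the rate.

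Several ingredients come from earlier work. Dyadic trees with a square-root penalty on each leaf are due to Scott and Nowak (2006); their penalty contains logarithmic factors that we must avoid. Treating points near and far from the boundary separately follows Blaschzyk and Steinwart (2018). Backward weighted classification is from Zhao et al. (2015), and its Lagrangian use is from LWFZ. We tighten empirical constraints as in Rigollet and Tong (2011), and update multipliers by exponential weights as in Agarwal et al. (2018) and Le, Voloshin, and Yue (2019). An inverse dependence on the slack is known for tabular Markov decision processes (Vaswani, Yang, and Szepesvári 2022).

Section 2 describes the problem and the algorithms, Section 3 states the rates, and Section 4 discusses limitations. All proofs are in the supplementary materials that follow.

## 2. Method

### 2.1. Problem Setup and Assumptions

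We observe $n$ independent trajectories from a $T$-stage trial. The treatment at stage $t$ is $A_t\in\{-1,+1\}$. The history is $H_t=(\bar X_t,A_1,\dots,A_{t-1})$, where $\bar X_t\in[0,1]^{d_t}$, $d_t\ge1$, collects all covariates seen so far. At the end we observe a reward $Y$ and cumulative risks $R_1,\dots,R_m$, all scaled to lie in $[-1,1]$. LWFZ consider $m=1$.

A deterministic DTR is a sequence $D=(D_1,\dots,D_T)$ of rules with $D_t(H_t)\in\{-1,+1\}$. A randomized DTR $\pi$ draws a deterministic one at baseline, independently of the patient. For thresholds $\tau\in[-1,1]^m$, the benchmark is

$$
\mathcal V^*(\tau)=\sup\{E^\pi[Y]:\ E^\pi[R_k]\le\tau_k,\ k=1,\dots,m\},
$$

where the supremum is over all randomized DTRs. We say that $\pi$ has *slack* $\zeta$ if $E^\pi[R_k]\le\tau_k-\zeta$ for all $k$.

**Assumption 1.** Observed variables equal the potential variables under the treatments received. Given $H_t$, the treatment $A_t$ is independent of all later potential variables.

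**Assumption 2.** The assignment probabilities $p_t=p(A_t|H_t)$ are known, and both treatments have probability at least $c\in(0,1/2]$.

Put $O_0=Y$, $O_k=-R_k$, and $\mathcal V_k(\pi)=E^\pi[O_k]$. For $\gamma$ in the probability simplex $\Gamma\subset\mathbb R^{m+1}$, let $O_\gamma=\sum_k\gamma_kO_k$ and

$$
\begin{aligned}
Q_{T,\gamma}(h,a)&=E[O_\gamma\mid H_T=h,A_T=a],\\
Q_{t,\gamma}(h,a)&=E\big[\max_{a'}Q_{t+1,\gamma}(H_{t+1},a')\mid H_t=h,A_t=a\big].
\end{aligned}
$$

Let $D^*_\gamma$ be a DTR whose rules maximize these functions almost surely. It maximizes $E^\pi[O_\gamma]$ over all $\pi$.

Fix positive constants $K,\alpha_1,\dots,\alpha_T$. A rule $D_t$ is *regular* if there is a set $\mathcal S$ with $P(H_t\in\mathcal S)=1$ such that the distance $\Delta(h)=\inf\{\|h-h'\|:h'\in\mathcal S,\ D_t(h')\neq D_t(h)\}$ satisfies

$$
P(\Delta(H_t)\le r)\le Kr^{\alpha_td_t}\quad\text{for all }r>0. \tag{1}
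$$

Here $\inf\emptyset=\infty$. A DTR is regular if all its rules are.

**Assumption 3.** For every $\gamma\in\Gamma$, the DTR $D^*_\gamma$ can be chosen regular.

For $m=1$, this follows from Assumption 5 of LWFZ, which reads $E[e^{-\Delta^2/s}]\le Ks^{\alpha_td_t/2}$. Taking $s=r^2$ gives (1) with constant $eK$. Conversely, integrating (1) gives their inequality with another constant. If past treatments are counted in their $d_t$, our exponent is larger than theirs, which only improves our upper bounds.

For $m=1$, write $O_\gamma=(1-\gamma)Y-\gamma R$ with $\gamma\in[0,1]$, and $\mathfrak R(\gamma)=E^{D^*_\gamma}[R]$. Theorem 1 of LWFZ also uses their Assumptions 4 and 6:

- **(C)** $\mathfrak R$ is continuous and $\mathfrak R(1)<\tau\le\mathfrak R(0)$.
- **(D)** There is $K_1$ such that, for all $\gamma$, $t$, sets $B$, and $u>0$, the bound $E[|Q_{t,\gamma}(H_t,1)-Q_{t,\gamma}(H_t,-1)|\mathbb I(H_t\in B)]\le u$ implies $P(H_t\in B)\le K_1u$.

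We impose neither, for the following reason.

**Proposition 1.** Let $m=1$ and let Assumptions 1 and 2 hold.

(a) Conditions (C) and (D) cannot both hold.

(b) If $T=1$, then (C) and Assumption 3 imply $\alpha_1\le1$.

Thus the hypotheses of Theorem 1 of LWFZ, as printed, are incompatible. Their Theorem 2 replaces (D) by a different discrimination condition, which we also do not need.

### 2.2. Confidence Bounds for Tree Regimens

At stage $t$, build a binary hierarchy of cells in $[0,1]^{d_t}\times\{-1,+1\}^{t-1}$. Split first on $A_1,\dots,A_{t-1}$, then halve the covariates in cyclic order, and stop at depth $\lfloor\log_2n\rfloor$. A cell of depth $j$ has diameter at most a constant times $2^{-j/d_t}$.

A *tree rule* is a pruning of this hierarchy with a treatment attached to each leaf. We write $B\in D_t$ when $B$ is a leaf. A *tree DTR* has one tree rule per stage.

Let $N=nc^T$ and $w=c^T/\prod_{s=1}^Tp_s\in(0,1]$. For an outcome $O$, define

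$$
\widehat G_t(O;D)=\frac1N\sum_{i=1}^nO_iw_i\prod_{s\ge t}\mathbb I(A_{is}=D_s(H_{is})),\qquad G_t(O;D)=E\,\widehat G_t(O;D),
$$

where $O_i$ is the value of $O$ for subject $i$. Inverse probability weighting gives $G_1(O;D)=E^D[O]$. The penalty of a tree rule is

$$
\Phi_t(D_t)=\frac{105}{N}\sum_{B\in D_t}\sqrt{1+\hat v_t(B)},\qquad \hat v_t(B)=\sum_{i=1}^nw_i^2\,\mathbb I(H_{it}\in B).
$$

Given $\delta\in(0,1)$, set $\Lambda=\log\{2T(m+2)/\delta\}$ and $\eta=16T\sqrt{2^{T+1}\Lambda/N}+52T\Lambda/N$.

**Lemma 1.** Under Assumptions 1 and 2, there is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t$, all $\gamma\in\Gamma$, and all tree DTRs $D$,

$$
|\widehat G_t(O_\gamma;D)-G_t(O_\gamma;D)|\le\sum_{s\ge t}\Phi_s(D_s)+\eta, \tag{2}
$$

$$
\Phi_t(D_t)\le5E\Phi_t(D_t)+5\eta. \tag{3}
$$

Let $\underline{\mathcal V}_k(D)$ be $\widehat G_1(O_k;D)$ clipped to $[-1,1]$, minus $\sum_t\Phi_t(D_t)+\eta$. On $\mathcal E$,

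$$
\mathcal V_k(D)-2\sum_t\Phi_t(D_t)-2\eta\le\underline{\mathcal V}_k(D)\le\mathcal V_k(D). \tag{4}
$$

We extend $\underline{\mathcal V}_k$ linearly to mixtures of tree DTRs.

### 2.3. Backward Algorithm

For a given $\gamma$, compute $\widehat D_\gamma=(\widehat D_1,\dots,\widehat D_T)$ in the order $t=T,\dots,1$ by

$$
\widehat D_t\in\arg\max_{\text{tree rules }D_t}\big\{\widehat G_t(O_\gamma;D_t,\widehat D_{t+1},\dots,\widehat D_T)-2\Phi_t(D_t)\big\}. \tag{5}
$$

The criterion is a sum over leaves. It is therefore maximized exactly by one upward pass through the at most $2n$ cells, in which each cell either takes its better label or keeps the solutions of its children.

### 2.4. Choosing the Multipliers

For a reward target $v\in[-2,1]$, put $z=(v,-\tau_1,\dots,-\tau_m)$. A *run* starts from the uniform vector $\gamma^{(1)}$ and, for $l=1,\dots,n$, sets

$$
g_k^{(l)}=\underline{\mathcal V}_k(\widehat D_{\gamma^{(l)}})-z_k,\qquad
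\gamma_k^{(l+1)}\propto\gamma_k^{(l)}\exp\Big\{-\tfrac15\sqrt{8\log(m+1)/n}\;g_k^{(l)}\Big\}.
$$

The run *succeeds* if the uniform mixture $\bar\pi$ of its $n$ DTRs has $\underline{\mathcal V}_k(\bar\pi)\ge z_k$ for $k=0,\dots,m$.

If the run with $v=-2$ fails, we report that no regimen can be certified. Otherwise we bisect $[-2,1]$ for $\lceil\log_2n\rceil$ steps, moving the left endpoint after a success and the right endpoint after a failure. The estimator $\widehat\pi$ is the mixture from the last successful run. The total cost is $O\{(T+m)n^2\log n\}$ operations. The procedure does not use $K$, the exponents $\alpha_t$, or the slack.

### 2.5. Simultaneous Algorithm

Alternatively, all stages can be fitted together:

$$
\widetilde\pi\in\arg\max_{\pi\in\Pi}\big\{\underline{\mathcal V}_0(\pi):\ \underline{\mathcal V}_k(\pi)\ge-\tau_k,\ k=1,\dots,m\big\}. \tag{6}
$$

Here $\Pi$ is either the set of tree DTRs or the set of their mixtures. The first choice gives a deterministic estimator.

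## 3. Theoretical Results

Define the effective sample sizes $n_t=nc^{T+(t-1)/\alpha_t}$ and the rate

$$
\rho_n=\max_t\rho(\alpha_t,n_t),\qquad
\rho(\alpha,u)=\begin{cases}u^{-\alpha/(1+\alpha)},&\alpha<1,\\ \sqrt{\log u/u},&\alpha=1,\\ u^{-1/2},&\alpha>1.\end{cases}
$$

Let $\epsilon_n=C_*(\rho_n+\sqrt{\Lambda/N})$, where $C_*\ge1$ is a sufficiently large constant depending only on $T$, $K$, and $(d_t,\alpha_t)_{t\le T}$. In Theorems 1 and 2 we assume $\min_tn_t\ge2$ and $\epsilon_n\le1$.

**Theorem 1.** Under Assumptions 1–3, the following statements hold on the event $\mathcal E$, simultaneously for all $\tau\in[-1,1]^m$.

(a) Any returned regimen satisfies $E^{\widehat\pi}[R_k]\le\tau_k$ for every $k$. This part does not need Assumption 3.

(b) If a randomized DTR $\pi$ has slack $\epsilon_n$, then a regimen is returned and $E^{\widehat\pi}[Y]\ge E^\pi[Y]-\epsilon_n$.

(c) If some randomized DTR has slack $\zeta\in(\epsilon_n,1]$, then

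$$
\mathcal V^*(\tau)-E^{\widehat\pi}[Y]\le3\epsilon_n/\zeta. \tag{7}
$$

To compare with LWFZ, fix $c$, $\zeta$, and $\delta$, take $m=1$, and let $\alpha=\min_t\alpha_t$. Both of their theorems contain, for a stage with exponent $\alpha$ and dimension $d$, the terms

$$
n^{-1/2}\sigma^{(1-\nu/2)(1+\theta)d/2}\lambda^{-\nu/4}+\sigma^{-\alpha d},
$$

where $\theta>0$, $0<\nu<2$, $\sigma\to\infty$, and $\lambda\sigma^d\to0$. This sum is eventually at least $n^{-1/2}\sigma^{d/2}+\sigma^{-\alpha d}\ge n^{-\alpha/(2\alpha+1)}$. Hence (7) is smaller by a power of $n$ for every finite $\alpha$. At $\alpha=1$, for example, $n^{-1/3}$ becomes $\sqrt{\log n/n}$.

The number of risks enters only through $\sqrt{\Lambda/N}$. Up to $\exp(N\rho_n^2)$ risks can thus be controlled at the same rate as one. Since $\mathcal E$ does not depend on $\tau$, the thresholds may be chosen after seeing the data.

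The next theorem needs geometric regularity only of the regimen we compete with. It also gives a deterministic estimator in the setting of LWFZ.

**Theorem 2.** Under Assumptions 1 and 2, on $\mathcal E$ and for all $\tau$, any solution of (6) satisfies all risk constraints. Moreover:

(a) Let $\pi$ be a regular DTR or, if $\Pi$ contains mixtures, a finite mixture of regular DTRs. If $\pi$ has slack $\epsilon_n$, then (6) has a solution and $E^{\widetilde\pi}[Y]\ge E^\pi[Y]-\epsilon_n$.

(b) Let $m=1$, let Assumption 3 hold with $\mathfrak R$ continuous, and let some DTR have slack $\zeta\in(\epsilon_n,1]$. Then the deterministic version of $\widetilde\pi$ exists and satisfies (7).

Finally, these bounds cannot be improved. Put $r_n=\rho_n+\sqrt{\log(m+1)/N}$, which has the order of $\epsilon_n$ for fixed $\delta$.

**Theorem 3.** There are positive constants $K_0,n_0,\kappa_0$, depending only on $T$ and $(d_t,\alpha_t)_{t\le T}$, with the following property. Suppose $K\ge K_0$, $\min_tn_t\ge n_0$, and $r_n\le\zeta\le1/8$. For every estimator $\check\pi$, there are a distribution satisfying Assumptions 1–3 and thresholds admitting slack $\zeta$ such that, with probability at least $1/7$,

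$$
\max_k\big(E^{\check\pi}[R_k]-\tau_k\big)\ge\kappa_0r_n\qquad\text{or}\qquad\mathcal V^*(\tau)-E^{\check\pi}[Y]\ge\kappa_0r_n/\zeta. \tag{8}
$$

This remains true if the estimator is given the law of $(H_T,A_T,Y)$.

Separately, if $m=1$ and $\alpha_t<1$, then (8) holds with $\rho(\alpha_t,n_t)$ in place of $r_n$ for a distribution that also satisfies (C) and whose optimal rules $D^*_\gamma$ are almost surely unique.

So among estimators that respect the constraints with high probability, the minimax reward loss is of order $r_n/\zeta$. For $\alpha<1$, the rate $n^{-\alpha/(1+\alpha)}$ is also minimax under Assumptions 1–5 of LWFZ taken together, with $d_t$ counted as above.

## 4. Discussion

We have determined the cost of exact cumulative risk control under a geometric condition on the decision boundaries. The results are theoretical, and we report no numerical study. The penalty constants are conservative and would need calibration in a trial of ordinary size. The constant $C_*$ grows at least exponentially with $T$, and we do not claim that its dependence on $T$ or $d_t$ is optimal.

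We require known assignment probabilities, and we have no polynomial-time algorithm for (6) in general. Like the assumption of LWFZ, condition (1) is unweighted. Our rates are not claimed under the weaker condition of Steinwart and Scovel (2007), which weights each point by the size of its contrast.

## Supplementary Materials

Throughout, $C$ denotes a constant depending only on $T$, $K$, and $(d_t,\alpha_t)_{t\le T}$. Its value may change between occurrences.

### S.1. Preliminaries

We use four published inequalities.

**(F1)** (Boucheron, Lugosi, and Massart 2000.) Let $f\ge0$ be a function of independent variables, and let $f^{(i)}$ not depend on the $i$th variable. Suppose $0\le f-f^{(i)}\le1$ and $\sum_i(f-f^{(i)})\le f$. Then each of $f\le Ef+\sqrt{2yEf}+2y/3$ and $f\ge Ef-\sqrt{2yEf}$ has probability at least $1-e^{-y}$.

**(F2)** (Meir and Zhang 2003.) For independent uniform signs $\sigma_i$, 1-Lipschitz maps $\phi_i$, and real functions $u_i,\chi$ on a finite set,

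$$
E\max_D\Big\{\sum_i\sigma_i\phi_i(u_i(D))-\chi(D)\Big\}\le E\max_D\Big\{\sum_i\sigma_iu_i(D)-\chi(D)\Big\}.
$$

**(F3)** (Freedman 1975.) Suppose martingale differences are bounded by $b$ and their conditional variances sum to at most $V$. Then their sum exceeds $\sqrt{2Vy}+2by/3$ with probability at most $e^{-y}$.

**(F4)** (Cesa-Bianchi and Lugosi 2006, Theorem 2.2.) Let the coordinates of $g^{(1)},\dots,g^{(n)}\in\mathbb R^{m+1}$ lie in an interval of length $b$. Exponential weights with step $b^{-1}\sqrt{8\log(m+1)/n}$ satisfy

$$
\frac1n\sum_l\langle\gamma^{(l)},g^{(l)}\rangle\le\min_k\frac1n\sum_lg_k^{(l)}+b\sqrt{\frac{\log(m+1)}{2n}}.
$$

Define the measure $\mu_t(B)=E[\mathbb I(H_t\in B)/\prod_{s<t}p_s]$. Its total mass is $2^{t-1}$, and $\mu_t(B)\le c^{-(t-1)}P(H_t\in B)$. Since $w^2\le w$ and $E[1/p_s|H_s]=2$,

$$
E\hat v_t(B)\le2^TN\mu_t(B),\qquad nE[w^2]\le2^TN. \tag{9}
$$

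For $|O|\le1$, let $V_t^D(h)=E[O\prod_{s\ge t}\{\mathbb I(A_s=D_s(H_s))/p_s\}\mid H_t=h]$. Then $|V_t^D|\le1$ and $G_t(O;D)=\int V_t^D\,d\mu_t$. If $D$ and $D'$ differ only at one stage $s\ge t$, conditioning on $H_s$ gives

$$
|G_t(O;D)-G_t(O;D')|\le2\mu_s(D_s\ne D_s'). \tag{10}
$$

### S.2. Proof of Proposition 1

(a) Assume (D). Let $B$ be the set on which the contrast $Q_{t,\gamma}(\cdot,1)-Q_{t,\gamma}(\cdot,-1)$ has absolute value at most $1/(2K_1)$. If $P(H_t\in B)>0$, taking $u=P(H_t\in B)/(2K_1)$ gives a contradiction. So $B$ is null for every $t$ and $\gamma$.

Since $|O_\gamma-O_{\gamma'}|\le2|\gamma-\gamma'|$, the contrasts are 4-Lipschitz in $\gamma$. Their signs therefore agree almost surely when $|\gamma-\gamma'|\le1/(8K_1)$. Finitely many such steps give $D_0^*=D_1^*$ almost surely. Hence $\mathfrak R(0)=\mathfrak R(1)$, and (C) fails.

(b) Let $C_Y(x)$ and $C_R(x)$ be the treatment contrasts of $Y$ and $R$, and let $S=\{C_YC_R>0\}$. Points outside $S$ make the same contribution to $\mathfrak R(\gamma)$ for all $\gamma\in(0,1)$. At $x\in S$ the optimal treatment switches once, at $\gamma(x)=C_Y/(C_Y+C_R)\in(0,1)$, and the switch lowers the risk by $|C_R(x)|>0$. Thus (C) implies that $S$ has positive probability and that $\gamma(H_1)$ has no atoms on $S$.

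Choose $S'\subset S$ of probability $s>0$ on which $C_R$ has one sign. Divide the unit cube into $j^{d_1}$ equal cubes. One of them, $B$, has $P(H_1\in B\cap S')\ge sj^{-d_1}$. At a median $\gamma$ of $\gamma(H_1)$ on $B\cap S'$, the rule $D^*_\gamma$ takes both values in $B$ with positive probability. Then (1) gives $sj^{-d_1}\le K(\sqrt{d_1}/j)^{\alpha_1d_1}$. Letting $j\to\infty$ yields $\alpha_1\le1$. ∎

### S.3. Proof of Lemma 1

**Lemma S1.** Fix a finite binary hierarchy, points $h_i$, and real numbers $a_i$. For independent uniform signs $\sigma_i$, let $S(B)=\sum_{h_i\in B}\sigma_ia_i$ and $v(B)=\sum_{h_i\in B}a_i^2$. Then

$$
E\max_{\text{prunings}}\ \sum_{\text{leaves }B}\big\{|S(B)|-15\sqrt{v(B)}\big\}\le0.
$$

*Proof.* Let $Z(B)$ be the same maximum for the hierarchy rooted at $B$. Flipping $\sigma_i$ changes $Z(B)$ by at most $2|a_i|\mathbb I(h_i\in B)$. The Efron–Stein inequality gives $\operatorname{Var}Z(B)\le v(B)$.

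We prove $EZ(B)\le-10\sqrt{v(B)}$ by induction from the deepest cells, where it follows from $E|S(B)|\le\sqrt{v(B)}$. We may assume $v=v(B)>0$.

Follow the heavy path (Sleator and Tarjan 1983) $B=B_0\supset B_1\supset\cdots$, where $B_j$ is a child of $B_{j-1}$ with the larger value of $v(\cdot)$. Let $B_j'$ be its sibling, so that $v(B_j')\le v/2$. Every pruning has exactly one $B_j$ as a leaf. Hence

$$
Z(B)=\max_{j\ge0}\Big\{|S(B_j)|-15\sqrt{v(B_j)}+\sum_{l=1}^jZ(B_l')\Big\}.
$$

For every $j$,

$$
15\sqrt{v(B_j)}+10\sum_{l=1}^j\sqrt{v(B_l')}\ge\frac{10\sqrt2}{\sqrt v}\Big\{v(B_j)+\sum_{l=1}^jv(B_l')\Big\}=10\sqrt{2v}.
$$

The induction hypothesis therefore gives

$$
Z(B)\le\max_j|S(B_j)|+\max_j\sum_{l=1}^j\{Z(B_l')-EZ(B_l')\}-10\sqrt{2v}.
$$

Both maxima involve partial sums of independent centered variables with total variance at most $v$; for the first, read the path upward. By Doob's $L^2$ inequality, each has expectation at most $2\sqrt v$. Since $4-10\sqrt2<-10$, the induction is complete. ∎

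We now prove Lemma 1. Write $f_t(D_t)=\sum_{B\in D_t}\sqrt{1+\hat v_t(B)}$.

*Step 1: the penalties.* Deleting a subject $i$ in leaf $B$ lowers $f_t$ by at most $w_i^2/\sqrt{1+\hat v_t(B)}\le w_i\le1$. These decrements sum to at most $f_t$, so (F1) applies.

There are at most $4^{j-1}$ prunings with $j$ leaves, and $\sum_{j\ge1}4^{j-1}e^{-2j}<1$. Apply (F1) with $y=\Lambda+2j$, and use $j\le\min(f_t,Ef_t)$ and $\sqrt{2yEf_t}\le Ef_t/2+y$. With probability at least $1-2Te^{-\Lambda}$, all tree rules at all stages satisfy

$$
f_t\le5Ef_t+2\Lambda,\qquad Ef_t\le6f_t+2\Lambda. \tag{11}
$$

The first inequality implies (3).

*Step 2: the expected deviation.* Fix $t$ and $O\in\{\pm O_0,\dots,\pm O_m\}$. Let $\xi_i(D)=O_iw_i\prod_{s\ge t}\mathbb I(A_{is}=D_s(H_{is}))$ and

$$
Z=\max_D\Big\{\sum_i\big(\xi_i(D)-E\xi_i(D)\big)-15\sum_{s\ge t}\big(f_s(D_s)+Ef_s(D_s)\big)\Big\}.
$$

We symmetrize with the penalty in place, as in Liang, Rakhlin, and Sridharan (2015). By Jensen's inequality, $EZ$ does not decrease when the inner expectations are replaced by values on an independent sample, marked by primes. We have $f_s+f_s'\ge\sum_B\sqrt{\hat v_s(B)+\hat v_s'(B)}$. The right side is unchanged when subject $i$ is exchanged with its copy, so we may insert random signs. Using $\sqrt{a+b}\ge(\sqrt a+\sqrt b)/2$ to separate the samples gives

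$$
EZ\le2E\max_D\Big\{\sum_i\sigma_i\xi_i(D)-\frac{15}2\sum_{s\ge t}\sum_{B\in D_s}\sqrt{\hat v_s(B)}\Big\}.
$$

Put $u_i(D)=\frac{w_i}2\sum_{s\ge t}A_{is}D_s(H_{is})$. Then

$$
\xi_i(D)=O_i\Big[u_i(D)+w_i\Big(1-\frac{T-t+1}2\Big)\Big]_+,
$$

which is a 1-Lipschitz function of $u_i(D)$. Conditionally on the data, (F2) lets us replace $\xi_i$ by $u_i$. The maximum then separates over stages. Maximizing over leaf labels and applying Lemma S1 with $a_i=w_iA_{is}$ gives $EZ\le0$.

*Step 3: concentration.* Define $Z^{(i)}$ by deleting subject $i$ from the empirical terms of $Z$, leaving the expectations unchanged. Then $|Z-Z^{(i)}|\le16Tw_i$.

Let $\mathcal F_i$ be generated by the first $i$ subjects. The $i$th Doob martingale difference of $Z$ equals $E[Z-Z^{(i)}|\mathcal F_i]-E[Z-Z^{(i)}|\mathcal F_{i-1}]$, a device due to Yurinskii (1974). It is bounded by $32T$ and has conditional variance at most $(16T)^2E[w^2]$. By (9) and (F3), with probability at least $1-e^{-\Lambda}$,

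$$
Z\le16T\sqrt{2^{T+1}N\Lambda}+64T\Lambda/3.
$$

By (11), $15\sum_{s\ge t}(f_s+Ef_s)\le105\sum_{s\ge t}f_s+30T\Lambda$. Together these give $\widehat G_t-G_t\le\sum_{s\ge t}\Phi_s+\eta$.

A union bound over the $2T(m+1)$ choices of $(t,O)$ and Step 1 has total failure probability at most $2T(m+2)e^{-\Lambda}=\delta$. Convex combinations extend (2) to all $\gamma$. ∎

### S.4. Approximation by Tree Rules

**Lemma S2.** If $D_t$ is regular and $n_t\ge2$, there is a tree rule $D_t^\circ$ with

$$
\mu_t(D_t^\circ\ne D_t)+E\Phi_t(D_t^\circ)\le C\rho(\alpha_t,n_t).
$$

*Proof.* Write $\alpha=\alpha_t$ and $L=c^{-(t-1)/\alpha}\ge1$, so that $N=Ln_t$. Call a cell *mixed* if $D_t$ takes both values on its intersection with $\mathcal S$. Let $M_j$ be the union of the mixed cells of depth $j$. On $M_j$ we have $\Delta\le C2^{-j/d_t}$. By (1),

$$
\mu_t(M_j)\le C\beta_j,\qquad\beta_j=\min\{1,(L2^{-j})^\alpha\}.
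$$

Let $J=\lfloor\log_2(Ln_t^{1/(1+\alpha)})\rfloor\le\log_2n$. Starting at the root, split every mixed cell of depth less than $J$. Give each unmixed leaf that meets $\mathcal S$ the value of $D_t$ there, and label the other leaves arbitrarily. The resulting rule satisfies

$$
\mu_t(D_t^\circ\ne D_t)\le\mu_t(M_J)\le Cn_t^{-\alpha/(1+\alpha)}\le C\rho(\alpha,n_t).
$$

By (9) and Jensen's inequality,

$$
E\Phi_t(D_t^\circ)\le C\frac{2^J}N+\frac C{\sqrt N}\sum_{B\in D_t^\circ}\sqrt{\mu_t(B)},
$$

and $2^J/N\le n_t^{-\alpha/(1+\alpha)}$.

Leaves of depth $j\ge1$ lie in $M_{j-1}$, so their total $\mu_t$-mass is at most $C\beta_j$. The same bound holds for $j=0$. The leaves also satisfy $\sum_B2^{-\mathrm{depth}(B)}=1$. The Cauchy–Schwarz inequality gives

$$
\Big(\sum_B\sqrt{\mu_t(B)}\Big)^2\le C\sum_{j=0}^J2^j\beta_j\le CL\Big\{2+\sum_{j:\,L<2^j\le2^J}(2^j/L)^{1-\alpha}\Big\}.
$$

The expression in braces is at most $Cn_t^{(1-\alpha)/(1+\alpha)}$, $C\log n_t$, or $C$, according as $\alpha<1$, $\alpha=1$, or $\alpha>1$. Dividing by $N=Ln_t$ gives $C\rho(\alpha,n_t)^2$ in each case. ∎

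### S.5. Proofs of Theorems 1 and 2

Work on $\mathcal E$ and put $u_n=\rho_n+\eta$. Since $\epsilon_n\le1$, we have $\Lambda\le N$, and hence $u_n\le C(\rho_n+\sqrt{\Lambda/N})$.

*Proof of Theorem 1.* Part (a) follows from (4) and the definition of a successful run.

For (b), we first show that for every $\gamma\in\Gamma$ and every randomized DTR $\pi$,

$$
\sum_k\gamma_k\underline{\mathcal V}_k(\widehat D_\gamma)\ge\sum_k\gamma_k\mathcal V_k(\pi)-Cu_n. \tag{12}
$$

Fix $\gamma$ and omit it and $O_\gamma$ from the notation. Let $D_t^\circ$ approximate $D_t^*$ as in Lemma S2. By (3), $\Phi_t(D_t^\circ)\le Cu_n$. Define

$$
e_t=G_t(D^*)-G_t(\widehat D)\ge0,\qquad S_t=\sum_{s\ge t}\Phi_s(\widehat D_s),\qquad e_{T+1}=S_{T+1}=0.
$$

Applying (2), then (5), then (2) again gives

$$
\begin{aligned}
G_t(\widehat D)&\ge\widehat G_t(\widehat D)-\Phi_t(\widehat D_t)-S_{t+1}-\eta\\
&\ge\widehat G_t(D_t^\circ,\widehat D_{>t})-2\Phi_t(D_t^\circ)+\Phi_t(\widehat D_t)-S_{t+1}-\eta\\
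&\ge G_t(D_t^\circ,\widehat D_{>t})-3\Phi_t(D_t^\circ)+\Phi_t(\widehat D_t)-2S_{t+1}-2\eta.
\end{aligned}
$$

By (10), $G_t(D_t^\circ,\widehat D_{>t})\ge G_t(D_t^*,\widehat D_{>t})-C\rho_n$. For $t<T$ we have $V_{t+1}^{D^*}\ge V_{t+1}^{\widehat D}$ almost surely. Taking expectations over a new subject,

$$
G_t(D^*)-G_t(D_t^*,\widehat D_{>t})=E\left[\frac{\mathbb I(A_t=D_t^*(H_t))}{\prod_{s\le t}p_s}\big(V_{t+1}^{D^*}-V_{t+1}^{\widehat D}\big)(H_{t+1})\right]\le e_{t+1}.
$$

For $t=T$ the left side is zero. Combining these bounds yields

$$
e_t+S_t\le e_{t+1}+3S_{t+1}+Cu_n.
$$

Thus $e_1+S_1\le Cu_n$, and (12) follows from (4) and the optimality of $D^*$.

Now consider a run. Adding the same number to all coordinates of $g^{(l)}$ changes neither the weights nor the inequality in (F4). After the common penalty is added back, the coordinates lie in $[-2,3]$. So (12) and (F4) give

$$
\min_k\{\underline{\mathcal V}_k(\bar\pi)-z_k\}\ge\min_k\{\mathcal V_k(\pi)-z_k\}-a_n,\qquad a_n=Cu_n+5\sqrt{\frac{\log(m+1)}{2n}}.
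$$

Choose $C_*$ so that $a_n+3/n\le\epsilon_n$. If $\pi$ has slack $\epsilon_n$, every run with $v\le\mathcal V_0(\pi)-a_n$ succeeds, including the run with $v=-2$. The right endpoint of the bisection therefore never falls below $\mathcal V_0(\pi)-a_n$. The final left endpoint $v$ is within $3/n$ of the right endpoint. Hence $\mathcal V_0(\widehat\pi)\ge v\ge\mathcal V_0(\pi)-\epsilon_n$, proving (b).

For (c), take any feasible $\pi$ and mix it with a DTR of slack $\zeta$, giving the latter weight $\epsilon_n/\zeta$. The mixture has slack $\epsilon_n$ and loses at most $2\epsilon_n/\zeta$ in reward. Thus

$$
\sup\{\mathcal V_0(\pi):\pi\text{ has slack }\epsilon_n\}\ge\mathcal V^*(\tau)-2\epsilon_n/\zeta, \tag{13}
$$

and (b) gives (7). ∎

*Proof of Theorem 2.* Feasibility follows from (4).

For a regular $D$, apply Lemma S2 at every stage. By (3), (4), and (10), and for $C_*$ large enough, $\underline{\mathcal V}_k(D^\circ)\ge\mathcal V_k(D)-\epsilon_n$ for all $k$. This inequality extends to mixtures by linearity. So the approximation of $\pi$ is admissible in (6) and has objective at least $\mathcal V_0(\pi)-\epsilon_n$. With (4), this proves (a).

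For (b), if $\mathfrak R(0)\le\tau-\epsilon_n$, apply (a) to the unconstrained optimum $D_0^*$. Otherwise $\mathfrak R(1)\le\tau-\zeta<\tau-\epsilon_n<\mathfrak R(0)$, so some $\gamma\in(0,1)$ has $\mathfrak R(\gamma)=\tau-\epsilon_n$. Because $D_\gamma^*$ maximizes $E^\pi[(1-\gamma)Y-\gamma R]$, it has the largest reward among DTRs with slack $\epsilon_n$. Apply (a) to $D_\gamma^*$ and use (13). ∎

### S.6. Proof of Theorem 3

Since $r_n$ is at most twice the larger of its two terms, we treat them separately. In this section, constants do not depend on $K$.

**The term $\rho_n$.** Fix a stage $t$, and write $d=d_t$, $\alpha=\alpha_t$, and $L=c^{-(t-1)/\alpha}$. Take all risks equal to one variable $R$ and all thresholds equal, so that $\gamma$ is effectively a scalar. The argument uses Assouad's method (Tsybakov 2009).

*Step 1: paired points.* We place pairs $(x_l^+,x_l^-)$ in $[1/2,1]^d$, giving each point of pair $l$ mass $q_l$. For $n_t\ge n_0$ we require

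$$
2\sum_lq_l\le\frac12,\qquad Nq_l\ge\frac14,\qquad\theta:=\frac14\sum_l\sqrt{q_l/N}\ge\frac{\rho(\alpha,n_t)}C, \tag{14}
$$

and, for all $r>0$,

$$
\text{the points within distance }r\text{ of another point have mass at most }C(Lr^d)^\alpha. \tag{15}
$$

We use the fact that a cube of volume $V$ contains $j$ grid points with spacing $s$ satisfying $s^d\ge V/(Cj)$.

- If $\alpha<1$, use $\lceil Ln_t^{1/(1+\alpha)}\rceil$ pairs on one grid, with $q_l=1/(4N)$. The total mass is at most $n_t^{-\alpha/(1+\alpha)}\le C(Ls^d)^\alpha$, and $\theta\ge n_t^{-\alpha/(1+\alpha)}/8$.
- If $\alpha>1$, use $\lceil L\rceil$ pairs with $q_l=1/(4\lceil L\rceil)$. Then $Ls^d\ge1/C$, $Nq_l\ge n_t/8$, and $\theta\ge n_t^{-1/2}/8$.
- If $\alpha=1$, let $J=\lfloor(\log_2n_t)/3\rfloor$. Take $J$ cubes whose sides and mutual distances are at least $J^{-1/d}/C$. In cube $j=1,\dots,J$, put $\lceil L\rceil2^j$ pairs with $q_l=4^{-j}/(4J\lceil L\rceil)$. This cube has mass $2^{-j}/(2J)\le CLs_j^d$, where $s_j$ is the least distance from one of its points to any other point. The masses decrease geometrically, so (15) holds. Also $Nq_l\ge2^J/(8J)\ge1/4$ and $\theta\ge\sqrt{J/n_t}/8$.

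Set $b_l=1/(4\sqrt{Nq_l})\le1/2$, so that $\theta=\sum_lq_lb_l$.

*Step 2: the remaining mass.* Put the remaining mass $q_F\ge1/2$ on a set $F\subset[0,1/4]^d$ equipped with a score $U:F\to[0,1]$ of mean $1/2$. If $\alpha\ge1$, let $F$ be one point with $U=1/2$.

If $\alpha<1$, let $F$ be the $d$-fold product of the Cantor set in $[0,1/4]$ with ratio $\lambda=2^{-1/\alpha}<1/2$, with its natural measure. Generation $j$ has $2^{jd}$ pieces, each of conditional mass $\lambda^{j\alpha d}$, at mutual distance at least $\lambda^j/C$. Let $U(x)$ be the number whose base-$2^d$ digits list the successive pieces containing $x$. Then $U$ is uniform on $[0,1]$.

A rule that thresholds $U$ is nonconstant on at most two pieces of each generation. So the points of $F$ within distance $r$ of an oppositely labeled point of $F$ have mass at most $Cr^{\alpha d}$.

*Step 3: the distributions.* Draw $X$ from the law just constructed. At stage $s$ reveal its first $d_s$ coordinates, padded with zeros if $d_s>d$. Let the treatments be independent of $X$ and of each other, with $P(A_s=1)=c$. Fix $\iota\in\{0,1\}$. For a sign vector $\omega=(\omega_l)$, define the outcomes as follows.

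1. If $A_s=-1$ for some $s\ne t$, then $R=-Y=(1+u/T)/2$, where $u$ is the total number of treatments equal to $-1$.
2. If only $A_t$ equals $-1$, then $Y=R=0$.
3. If all treatments are $+1$ and $X\in F$, then $Y=1$ and $R=\psi(X):=\zeta\{1+U(X)\}/q_F\in[\zeta,4\zeta]$.
4. If all treatments are $+1$ and $X=x_l^\pm$, then $R\in\{-1,+1\}$ has mean $\mp\omega_lb_l$, and $Y=-\iota R$.

The threshold is $\tau=\zeta-\theta$, which does not depend on $\omega$.

*Step 4: the assumptions.* The conditional mean of $O_\gamma$ is at least $-1/2$ in cases 2–4. In case 1 it is below $-1/2$ and strictly decreasing in $u$. Hence $+1$ is uniquely optimal at every stage $s\neq t$, and also at stage $t$ after an earlier $-1$.

On the remaining histories, the optimal stage-$t$ rule assigns $+1$ to the point of each pair where $R$ has negative mean and $-1$ to the other. We break ties at the pairs in the same way. On $F$ it assigns $+1$ when $\gamma\psi(x)<1-\gamma$.

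These histories have probability $c^{t-1}=L^{-\alpha}$ and lie at distance at least 2 from all other histories. The pairs lie at distance at least $1/4$ from $F$. So (15) and Step 2 give Assumption 3 when $K\ge K_0$.

Under these rules the pairs contribute $-\theta$ to the risk. The contribution of $F$ falls from $3\zeta/2$ at $\gamma=0$ to zero at $\gamma=1$. Thus slack $\zeta$ is available.

If $\iota=0$, the law of $(H_T,A_T,Y)$ does not depend on $\omega$. If $\iota=1$ and $\alpha<1$, ties have probability zero and (C) holds. The remaining steps apply to both values of $\iota$.

*Step 5: reduction to estimating signs.* There are a multiplier $\gamma^*$, with $\kappa=(1-\gamma^*)/\gamma^*\in[\zeta,4\zeta]$, and a maximizer $\pi^*$ of $E^\pi[O_{\gamma^*}]$ whose risk is exactly $\tau$. For $\alpha<1$ this follows by continuity. For $\alpha\ge1$, take $\kappa=\psi$ and assign $+1$ on $F$ with probability $2/3$. In both cases $\pi^*$ is optimal conditionally on $X$.

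For any $\pi$, let $\pi(x)$ be the probability that it assigns $+1$ at all stages when $X=x$. Put

$$
s_l=\pi(x_l^+)-\pi(x_l^-),\qquad\ell_\omega(\pi)=\sum_lq_lb_l(1-\omega_ls_l)\in[0,2\theta].
$$

At the point of pair $l$ where $+1$ is optimal, $\pi$ loses at least $\gamma^*b_l\{1-\pi(x)\}$ in the mean of $O_{\gamma^*}$. At the other point it loses at least $\gamma^*b_l\pi(x)$. Its loss on $F$ is nonnegative. Sum these losses, divide by $\gamma^*$, and use $\mathcal V^*(\tau)\ge E^{\pi^*}[Y]$ to get

$$
\kappa\{\mathcal V^*(\tau)-E^\pi[Y]\}+\{E^\pi[R]-\tau\}\ge\ell_\omega(\pi). \tag{16}
$$

*Step 6: testing.* If two sign vectors differ only at $l$, the Kullback–Leibler divergence between the sample laws is

$$
2Nq_lb_l\log\frac{1+b_l}{1-b_l}\le8Nq_lb_l^2=\frac12.
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\omega$, any estimator therefore has $E[\omega_ls_l]\le1/2$, and so $E\ell_\omega(\check\pi)\ge\theta/2$.

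Since $\ell_\omega\le2\theta$, some $\omega$ satisfies $P_\omega(\ell_\omega(\check\pi)\ge\theta/4)\ge1/7$. On that event, (16) shows that the excess risk is at least $\theta/8$ or the reward loss is at least $\theta/(32\zeta)$. By (14), this proves (8) with $\rho(\alpha_t,n_t)$ in place of $r_n$, for every $t$.

**The term $\sqrt{\log(m+1)/N}$.** Let the covariates be constant and assign treatments as before. Distinct histories are at distance at least 2, so every rule is regular when $K\ge1$.

All outcomes are zero unless every treatment is $+1$. In that case $Y=1$ and $R_1,\dots,R_m$ are independent signs. Under $P_0$ each sign has mean $2\zeta$. Under $P_k$ the mean of $R_k$ is raised by $b=\sqrt{\log(m+1)/(2N)}\le\zeta$. Take $\tau_k=\zeta$ for all $k$. Slack $\zeta$ is available, and the law of $(H_T,A_T,Y)$ is the same under all these distributions.

Let $p$ be the probability that $\check\pi$ assigns $+1$ throughout. Under $P_0$ we have $\mathcal V^*(\tau)=1/2$. If $p\le1/2-b/(16\zeta)$, the reward loss under $P_0$ is at least $b/(16\zeta)$. Otherwise the excess risk under each $P_k$, $k\ge1$, is $p(2\zeta+b)-\zeta\ge b/4$.

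For $k\ne k'$, the product of the likelihood ratios of $P_k$ and $P_{k'}$ has mean one under $P_0$. Therefore

$$
\chi^2\Big(\frac1m\sum_{k=1}^mP_k^n,\ P_0^n\Big)=\frac1m\Big\{\Big(1+\frac{c^Tb^2}{1-4\zeta^2}\Big)^n-1\Big\}\le\frac{e^{2Nb^2}-1}m=1.
$$

The total variation distance is thus at most $1/2$. So either the first case has probability at least $1/4$ under $P_0$, or the second has probability at least $1/4$ under some $P_k$. This completes the proof. ∎
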